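\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Local backward uniqueness and null controllability with one control for stochastic degenerate parabolic equations with analytic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stochastic parabolic equation on $(0,1)$ with diffusion coefficient $x^\alpha(1-x)^\beta$, $0\le\alpha,\beta<2$, a convection term, a potential and the noise $c(x)y\,\dd B$. The lower order coefficients are deterministic, independent of time and analytic on $[0,1]$, and the convection vanishes at strongly degenerate endpoints. We determine exactly when one square integrable drift control on a subinterval gives null controllability. Either $c$ is constant, or, at each endpoint not touched by the control, $c$ and the Liouville potential are even in the intrinsic distance to that endpoint. This condition depends on the arithmetic of the exponents. For example,
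$$\dd y-(x^\alpha y_x)_x\dd t=g\one_{(1/2,1)}\dd t+xy\,\dd B$$
is null controllable if and only if $\alpha\in\{1,\frac32,\frac53,\frac74,\dots\}$. When $c$ is nonconstant and evenness fails at an endpoint, we prove a local backward uniqueness theorem: a solution whose terminal value vanishes near that endpoint vanishes at all earlier times on the adjacent uncontrolled interval. In this case the local terminal value also determines the random time factor of a drift source located away from the endpoint.

\vskip 0.3cm
{\bf AMS Subject Classifications:} 93B05, 93B07, 60H15, 35K65, 35R30

\vskip 0.3cm
{\bf Keywords:} Stochastic degenerate parabolic equation, null controllability, single control, backward uniqueness, inverse random source problem.
\end{abstract}

\section{Introduction}

We work on a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $B$, whose augmented filtration is $\{\mathcal F_t\}_{t\ge0}$. Put $I=(0,1)$, $Q_T=I\times(0,T)$ and
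$$\sigma(x)=x^\alpha(1-x)^\beta,\qquad \alpha,\beta\in[0,2).$$
We call $\alpha$ and $\beta$ the exponents of the endpoints $0$ and $1$, and study the equation
\begin{align}\label{eq}\left\{
\begin{array}{ll}
\dd y-(\sigma y_x)_x\dd t=(ay_x+by+g)\dd t+(cy+G)\dd B(t)&\text{in }Q_T,\\
y=0&\text{at endpoints of exponent}<1,\\
\sigma y_x=0&\text{at endpoints of exponent}\ge1,\\
y(\cdot,0)=y_0\in L^2(I).
\end{array}\right.
\end{align}
For $\beta=0$, $0<\alpha<\frac12$ and bounded adapted $a,b,c$, Wu, Chen and Wang \cite{WCW} proved that (\ref{eq}) is null controllable with two controls: $g$ acts on a subinterval and $G$ acts on all of $I$. The second control is strong enough to cancel the noise everywhere. Our aim is to find out when it can be dispensed with.

Except in Theorems \ref{obs} and \ref{random}, which allow random coefficients, we assume the following.

\vspace{2mm}
\noindent{\bf (H)} The functions $a,b,c$ are deterministic, independent of $t$ and real analytic on $[0,1]$. Moreover $a(0)=0$ if $\alpha\ge1$, and $a(1)=0$ if $\beta\ge1$.
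\vspace{2mm}

Let $\omega=(x_1,x_2)$ with $0\le x_1<x_2\le1$. We address two problems.

\vspace{2mm}
\noindent{\bf Null controllability with one control.} Take $G=0$. Is there, for every $y_0$, a control $g\in L^2_{\mathcal F}(0,T;L^2(I))$ that vanishes outside $\omega$ and gives $y(\cdot,T)=0$ almost surely?

\vspace{2mm}
\noindent{\bf Inverse random source problem.} Take $G=0$ and $g=h(t)\rho(x)$, with $y_0$ and $\rho$ known. Is the adapted process $h$ determined by $y(\cdot,T)$ near $x=0$?
\vspace{2mm}

The answers involve the intrinsic distance and the Liouville potential,
\begin{align}\label{rV}
r(x)=\int_0^x\frac{\dd s}{\sqrt{\sigma(s)}},\qquad r_*=r(1),\qquad
V=\frac{a'}2+\frac{\sigma''}4+\frac{4a^2-(\sigma')^2}{16\sigma}-b .
\end{align}
The operator $\mathcal Lu=(\sigma u_x)_x+au_x+bu$ is conjugate to $\partial_r^2-V$; see (\ref{liou}).

\vspace{2mm}
\noindent{\bf Definition.} The endpoint $0$ is \emph{even} if $c$ and $r^2V$ are convergent power series in $r^2$ near $r=0$. For the endpoint $1$ we use $r_*-r$ in place of $r$.

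\vspace{2mm}
\noindent{\bf Remark 1.1.} Near $0$ the function $X=r^{2/(2-\alpha)}$ is an analytic coordinate equivalent to $x$. By (\ref{rV}),
\begin{align}\label{series}
r^2V=F_0(X)+r^2F_1(X)+r^4X^{-2}F_2(X),\qquad F_0(0)=\nu^2-\tfrac14,\quad \nu=\frac{|1-\alpha|}{2-\alpha},
\end{align}
where the $F_i$ are analytic and $F_2$ is $a^2$ times a positive analytic function. Put
$$\mathcal A=\{2-1/k:\ k=1,2,\dots\}.$$
If $\alpha\in\mathcal A$, then $X$ is a power of $r^2$, and $0$ is even for all coefficients satisfying (H).
\vspace{2mm}

Deterministic degenerate heat equations are null controllable for all exponents below $2$ \cite{ACF,CMV,MV}; convection terms are treated in \cite{WD}. The Carleman approach to stochastic parabolic equations goes back to \cite{BRT,TZ}. For general forward equations it uses two controls, and it was carried over to degenerate equations in \cite{LY,WCW}. L\"u \cite{Lu11} showed that one control suffices for the stochastic heat equation if the noise coefficient does not depend on $x$.

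Space-dependent noise has seen progress very recently. L\"u and Wang \cite{LW} obtained null controllability for an equation with an analytic noise coefficient. Huang and Liu \cite{HL} constructed, for the heat equation on an interval, a smooth coefficient supported away from the control region and an initial state that cannot be driven to zero. See also \cite{HP}. We know of no earlier necessary and sufficient condition for degenerate equations. As for backward uniqueness, the result of \cite{Lu12} uses the equation and the terminal value on the whole domain.

We prove the following under (H), for every $T>0$.
\begin{itemize}
\item One control suffices if and only if $c$ is constant or every endpoint outside $\overline\omega$ is even (Theorem \ref{main}).
\item Suppose that $c$ is nonconstant and $0$ is not even. If $g$ and $G$ vanish on $(0,x_1)$ and $y(\cdot,T)$ vanishes near $0$, then $y$ vanishes on $(0,x_1)\times[0,T]$ (Theorem \ref{bu}). So even two controls acting on all of $(x_1,1)$ cannot drive to zero any state that is nonzero on $(0,x_1)$.
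\item Under the same hypotheses on $c$ and $0$, the inverse problem has a unique solution if $\rho\ne0$ vanishes near $0$ (Theorem \ref{inv}).
\end{itemize}
Thus analyticity alone does not decide the matter. For nonconstant $c$, the second statement applies whenever $\alpha$ is irrational. It also applies in the setting of \cite{WCW} whenever $a(0)\neq0$, so the control $G$ used there must then reach the degenerate point. In the other direction, degeneracy can help. If the exponents of the endpoints outside $\overline\omega$ belong to $\mathcal A$, one control suffices even for adapted coefficients that are uniformly analytic in $x$ and satisfy $|a|\le M\sqrt\sigma$ (Theorem \ref{random}). This covers $\sigma=x(1-x)$ with any $\omega$.

The positive results follow the known route from analyticity to observability, through propagation of smallness and a telescoping series \cite{Ve,AEWZ,Mi}. What we add is a local analyticity estimate up to the degenerate point. For constant $c$ we use the flatness method of \cite{MRR}.

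For the negative result, the idea of testing against a long product of stochastic integrals comes from \cite{HL}. In their example $c$ vanishes near the control region, which is impossible for a nonzero analytic $c$. We use double Wiener integrals whose kernels are Legendre polynomials of high degree. They suppress the contribution of the interior up to an exponentially small error. What survives is almost an operator of rank one, located at the endpoint and only polynomially small.

We write $L^2_{\mathcal F}(0,T;H)$ for the space of adapted $H$-valued processes that are square integrable on $\Omega\times(0,T)$, and $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega)$. The terms $g$ and $G$ always belong to $L^2_{\mathcal F}(0,T;L^2(I))$. The letter $C$ denotes constants that may change from line to line, and $\mathbb N_0=\{0,1,\dots\}$.

Section 2 contains the functional setting and a normal form. Section 3 proves an observability estimate and the backward uniqueness theorem. Sections 4 and 5 apply them to the two problems above. One lemma is proved in the Appendix.

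\section{Well-posedness and normal form}

Replacing $y$ by $e^{-kt}y$ subtracts a constant from $b$. This affects neither our problems nor evenness, so we assume $b\le-1$. By (H), $m(x)=\exp\int_0^xa/\sigma$ is bounded above and below, and $\mathcal Lu=m^{-1}(m\sigma u_x)_x+bu$. A direct computation gives
\begin{align}\label{liou}
(m\sqrt\sigma)^{1/2}\,\mathcal Lu=(\partial_r^2-V)\big[(m\sqrt\sigma)^{1/2}u\big].
\end{align}

Let $A\ge1$ be the Friedrichs extension of $-\mathcal L|_{C_c^\infty(I)}$ in $L^2(I,m\,\dd x)$, and let $S(t)=e^{-tA}$. The form domain $H^1_\sigma$ is the completion of $C_c^\infty(I)$ for the norm $(\int_I u^2+\sigma u_x^2)^{1/2}$. This is the usual meaning of the boundary conditions in (\ref{eq}). By the standard theory \cite{LZ}, (\ref{eq}) has a unique adapted solution in
$$L^2(\Omega;C([0,T];L^2(I)))\cap L^2_{\mathcal F}(0,T;H^1_\sigma),$$
which is also the mild solution. The same holds for bounded adapted $a/\sqrt\sigma$, $b$, $c$.

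Let $\mathcal E$ be the class of smooth functions on $(0,r_*)$ having an asymptotic expansion $\sum_i f_ir^{\gamma_i}$ at $0$, with $0\le\gamma_0<\gamma_1<\dots\to\infty$, that may be differentiated termwise any number of times. Using $x$ instead of $r$ gives the same class. It is stable under products, composition with analytic functions, and the maps $f\mapsto r^{-p}\int_0^rs^{p-1}f\,\dd s$, $p>0$.

Put $u_*=\int_0^x(m\sigma)^{-1}$ if $\alpha<1$, and $u_*=1$ otherwise. We solve
$$u_0(x)=u_*(x)+\int_0^x\frac1{m(s)\sigma(s)}\Big(\int_0^sm|b|u_0\Big)\dd s$$
by iteration. Each iteration preserves positivity and gains a factor $x^{2-\alpha}$. Hence $u_0>0$ and $\mathcal Lu_0=0$ in $I$, and $u_0/u_*\in\mathcal E$ tends to $1$ at $0$. After multiplying $u_0$ by a constant, $\mu=u_0^2m\sqrt\sigma$ satisfies
\begin{align}\label{mu}
r^{1-d}\mu\in\mathcal E,\qquad r^{1-d}\mu\to1\ \ (r\to0),\qquad d=2\nu+2\ge2,\qquad V=\frac{\partial_r^2\sqrt\mu}{\sqrt\mu}.
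\end{align}
The map $u\mapsto u/u_0$ is unitary from $L^2(I,m\,\dd x)$ onto $H=L^2((0,r_*),\mu\,\dd r)$. It commutes with multiplication by $c$ and turns $\mathcal L$ into
$$\M v=\mu^{-1}(\mu v')'.$$
In the rest of this section, in Section 3.2 and in the Appendix we work in $H$, and primes denote derivatives in $r$. Equation (\ref{eq}) becomes
\begin{align}\label{abs}
\dd y=(-Ay+g)\dd t+(cy+G)\dd B(t).
\end{align}

Since $d\ge2$, the form domain contains all Lipschitz functions that vanish near $r_*$. Testing with them gives
\begin{align}\label{flux}
\mu(r)f'(r)=\int_0^r\mu\,\M f,\qquad f\in D(A).
\end{align}
Define
$$Jf(r)=\int_0^r\frac1{\mu(s)}\Big(\int_0^s\mu f\Big)\dd s,\qquad v_j=J^j1 .$$
Then $\M v_0=0$, $\M v_j=v_{j-1}$, and $r^{-2j}v_j\in\mathcal E$ has a positive limit at $0$. If $\chi$ is smooth, equal to $1$ near $0$ and to $0$ near $r_*$, then $\chi v_j\in D(A^n)$ for all $n$. For $R<r_*$ we have $\mu(s)\le C\mu(r)$ when $s\le r\le R$. Therefore
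\begin{align}\label{vj}
0\le v_j(r)\le\frac{(Cr^2)^j}{(2j)!},\qquad r\le R .
\end{align}

\begin{lem}\label{taylor}
There is an integer $n_0$ such that $\|f\|_{W^{1,\infty}(0,R)}\le C_R\|A^{n_0}f\|$ for $R<r_*$. For $f\in D(A^{n+n_0})$,
\begin{align}\label{tay}
f=\sum_{j<n}(\M^jf)(0)\,v_j+J^n\M^nf .
\end{align}
If $f\in H$, $t>0$ and $u(\cdot,t)=S(t)f$, then
\begin{align}\label{flat}
u(r,t)=\sum_{j\ge0}\partial_t^ju(0,t)\,v_j(r).
\end{align}
\end{lem}

\noindent{\bf Proof.} By (\ref{flux}), $|f'|\le Cr^{1-d/2}\|Af\|$ on $(0,R)$, so $|f|\le Cr^{-d/2}\|Af\|$. If $|\M f|\le r^{-p}$ with $0\le p\le d/2$, then (\ref{flux}) gives $|f'|\le Cr^{1-p}$ and $|f|\le C(1+\|f\|)r^{-(p-1)_+}$. Finitely many such steps prove the first claim.

Formula (\ref{tay}) is the iterate of $f=f(0)+J\M f$. For $u(\cdot,t)$ its remainder is at most $Cv_n((n+n_0)/t)^{n+n_0}\|f\|$, which tends to $0$ by (\ref{vj}). \hfill$\Box$

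\vspace{2mm}
We also need the usual Davies--Gaffney bounds \cite{Da}.

\begin{lem}\label{gauss}
Let $0<r_-<r_+<r_*$ and $l=r_+-r_-$. Then
$$\|\one_{(0,r_-)}S(t)\one_{(r_+,r_*)}\|\le e^{-l^2/(4t)}.$$
Let $y$ solve (\ref{abs}) with $y(t_0)=0$, where $g=G=0$ for $r<r_+$ and $\E\int(\|g\|^2+\|G\|^2)\dd t\le1$. Then, for $0<h\le1$,
$$\E\|y(t_0+h)\|^2\le C,\qquad \E\|\one_{(0,r_-)}y(t_0+h)\|^2\le Ce^{-l^2/(2h)}.$$
\end{lem}

\noindent{\bf Proof.} For $s\ge0$ let $\psi=s\min\{(r_+-r)_+,l\}$. Then $\int\mu v'(e^{2\psi}v)'\ge-s^2\|e^\psi v\|^2$ on the form domain. Hence $\|e^\psi S(t)e^{-\psi}\|\le e^{s^2t}$. Since $\psi=0$ on the supports of $g$ and $G$, It\^o's formula and Gronwall's lemma give $\E\|e^\psi y(t_0+h)\|^2\le Ce^{2s^2h}$. Take $s=l/(2t)$, $s=0$ and $s=l/(2h)$ respectively. \hfill$\Box$

\section{Observability and backward uniqueness near an endpoint}

This section contains the two results on which the paper rests. The first concerns a backward equation that models an even endpoint. The second concerns the forward equation at an endpoint that is not even.

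\subsection{Observability estimate for the backward equation}

Let $\nu\ge0$ and $\partial=\partial_\zeta$. In $X^0=L^2((0,\infty),\zeta^\nu\dd\zeta)$, whose norm is written $\|\cdot\|$ in this subsection, consider the Friedrichs realization of
$$\M_\nu=\zeta\partial^2+(\nu+1)\partial=\zeta^{-\nu}\partial\,\zeta^{\nu+1}\partial .$$
For $\zeta=r^2/4$ this is the Bessel operator $\partial_r^2+(2\nu+1)r^{-1}\partial_r$.

\begin{thm}\label{obs}
Let $0<\zeta_1<\zeta_3$ and $0<T\le1$. Let $p_1,p_2,p_3$ be adapted coefficients that are smooth in $\zeta\ge0$ and vanish outside a fixed bounded interval. Assume that each of their $\zeta$-derivatives is bounded, and that $|\partial^jp_i|\le M^{j+1}j!$ on $[0,\zeta_3]$ for all $j\geq0$. Then every solution of
\begin{align}\label{back}
\dd z+\M_\nu z\,\dd t=(p_1\zeta\partial z+p_2z+p_3Z)\dd t+Z\,\dd B(t),\qquad z(T)\in L^2(\Omega,\mathcal F_T;X^0),
\end{align}
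satisfies
$$\|z(0)\|^2\le e^{C/T}\,\E\int_0^T\|\one_{(\zeta_1,\infty)}z(t)\|^2\dd t .$$
\end{thm}

\noindent{\bf Proof.} There are four steps.

{\em Step 1. Smooth solutions.} Let $X^n=D((1-\M_\nu)^{n/2})$. The Hankel transform diagonalizes $\M_\nu$ and preserves the smooth rapidly decreasing functions of $\zeta\ge0$. These functions are therefore dense in every $X^n$. From $\partial^n\M_\nu=\M_{\nu+n}\partial^n$ we get
$$\la(-\M_\nu)^nu,u\ra=\int_0^\infty|\partial^nu|^2\zeta^{\nu+n}\dd\zeta .$$
Hence multiplication by $p_i$ is bounded on $X^n$, and $p_1\zeta\partial$ is bounded from $X^{n+1}$ to $X^n$. So (\ref{back}) is well posed in every $X^n$ by the variational theory \cite{Zh}. By density we may assume $z(T)\in L^2(\Omega;X^n)$ for all $n$, which justifies the computations below.

{\em Step 2. An energy estimate for all derivatives.} Put $\varrho=(\zeta_3-\zeta)_+$, with the convention $\varrho^0\equiv1$ on $(0,\infty)$, and
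$$E_n(u)=\int_0^\infty|\partial^nu|^2\zeta^{\nu+n}\varrho^{2n}\dd\zeta,\qquad
D_n(u)=\int_0^\infty|\partial^{n+1}u|^2\zeta^{\nu+n+1}\varrho^{2n}\dd\zeta .$$
Then $E_n\le\zeta_3^2D_{n-1}$ for $n\ge1$. An integration by parts gives, with $D_{-1}=0$,
\begin{align}\label{diss}
\int_0^\infty(\partial^n\M_\nu u)\,\partial^nu\,\zeta^{\nu+n}\varrho^{2n}\dd\zeta\le-\tfrac12D_n(u)+2\zeta_3n^2D_{n-1}(u).
\end{align}
Fix $[t_0,t_0+\tau]\subset[0,T]$ and a small $\epsilon>0$. On this interval define $w_0=1$ and
$$w_n(t)=\epsilon^n\Big(\frac{t_0+\tau-t}\tau\Big)^n\prod_{j=1}^n\frac1{j^2+j/\tau}.$$
These weights satisfy
\begin{align}\label{w}
|w_n'|+n^2w_n\le\epsilon w_{n-1},\qquad n\ge1 .
\end{align}
Let $\mathcal N_t=\sum_{n\le N}w_nE_n$ and $\mathcal D_t=\sum_{n\le N}w_nD_n$. By (\ref{w}), $\sqrt{w_n}\,n!/(n-j)!\le\epsilon^{j/2}\sqrt{w_{n-j}}$. The Leibniz rule then gives
$$\sqrt{w_nE_n(p_iu)}\le C\sum_{j=0}^n\big(\epsilon^{1/2}M\zeta_3^{3/2}\big)^j\sqrt{w_{n-j}E_{n-j}(u)} .$$
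For small $\epsilon$, Young's convolution inequality yields $\mathcal N_t(p_iu)\le C\mathcal N_t(u)$. Since $\partial^n(\zeta\partial u)=\zeta\partial^{n+1}u+n\partial^nu$ and $p_1$ has bounded support, we also get $\mathcal N_t(p_1\zeta\partial u)\le C\mathcal D_t(u)$. The constants do not depend on $N$ or $\tau$.

By It\^o's formula, (\ref{diss}) and (\ref{w}),
\begin{align*}
\frac{\dd}{\dd t}\E\,\mathcal N_t(z)&\ge\E\Big[(1-C\epsilon)\mathcal D_t(z)+\mathcal N_t(Z)-C\sqrt{\mathcal N_t(z)}\sqrt{\mathcal D_t(z)+\mathcal N_t(z)+\mathcal N_t(Z)}\Big]\\
&\ge-C\,\E\,\mathcal N_t(z),
\end{align*}
once $\epsilon$ is fixed small enough. As $\mathcal N_{t_0+\tau}(u)=\|u\|^2$, we obtain on letting $N\to\infty$
\begin{align}\label{en}
\E\sum_{n\ge0}w_n(t_0)E_n(z(t_0))\le C\,\E\|z(t_0+\tau)\|^2 .
\end{align}

{\em Step 3. Analyticity up to $\zeta=0$.} Write $u=z(t_0)$. We have $w_n(t_0)^{-1}\le\epsilon^{-n}n!^2\,2^{n+1+1/\tau}$. So by (\ref{en}) there is a random variable $Y$ with
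$$E_n(u)\le C^{2n}n!^2Y^2\quad(n\ge0),\qquad \E Y^2\le e^{C/\tau}\,\E\|z(t_0+\tau)\|^2 .$$
Fix $\zeta_2\in(\zeta_1,\zeta_3)$. We claim that
\begin{align}\label{an}
|\partial^nu|\le C^{n+1}n!\,Y\quad\text{on }[0,\zeta_2].
\end{align}
On $[\zeta_1,\zeta_2]$ this follows from the Sobolev inequality. For $\zeta<\zeta_1$, Taylor's formula at $\zeta_1$ of order $k=n+\lceil\nu\rceil+2$ gives
$$|\partial^nu(\zeta)|\le\sum_{j<k}\frac{\zeta_1^j}{j!}|\partial^{n+j}u(\zeta_1)|+\frac1{(k-1)!}\int_0^{\zeta_1}s^{k-1}|\partial^{n+k}u(s)|\dd s .$$
Since $2(k-1)\ge\nu+n+k$, the integral is at most $C^{n+1}E_{n+k}(u)^{1/2}$. The inequality $(n+j)!\le2^{n+j}n!j!$ now proves (\ref{an}).

Propagation of smallness for analytic functions \cite{Ve,AEWZ} states that (\ref{an}) implies
$$\sup_{[0,\zeta_2]}|u|\le CY^{1-\theta}\|u\|^\theta_{L^2(\zeta_1,\zeta_2)},$$
where $C$ and $\theta\in(0,1)$ depend only on $\zeta_1$, $\zeta_2$ and the constant in (\ref{an}). Put $F(t)=\E\|z(t)\|^2$ and $O(t)=\E\|\one_{(\zeta_1,\infty)}z(t)\|^2$. Using $\|u\|\le Y$ and H\"older's inequality, we get
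\begin{align}\label{int}
F(t_0)\le e^{C/\tau}F(t_0+\tau)^{1-\theta}O(t_0)^\theta .
\end{align}

{\em Step 4. The telescoping series.} Let $t_j=T(1-(1-\theta/2)^j)$ and $h_j=t_{j+1}-t_j$ for $j\geq0$. By (\ref{en}), $F(t)\le CF(t')$ for $t\le t'$. Averaging (\ref{int}) over the first half of $(t_j,t_{j+1})$ therefore gives
$$F(t_j)\le e^{C/h_j}F(t_{j+1})^{1-\theta}\Big(\int_{t_j}^{t_{j+1}}O\Big)^\theta .$$
Choose $L$ so large that $C+L(1-\theta)/(1-\theta/2)\le L$. By Young's inequality,
$$e^{-L/h_j}F(t_j)\le e^{-L/h_{j+1}}F(t_{j+1})+\int_{t_j}^{t_{j+1}}O .$$
Summation over $j$ proves the theorem. \hfill$\Box$

\subsection{Local backward uniqueness for the forward equation}

\begin{thm}\label{bu}
Assume (H), that $c$ is not constant, and that the endpoint $0$ is not even. Let $0<\varepsilon\le x_1\le1$, and let $y$ solve (\ref{eq}) with $g=G=0$ in $(0,x_1)\times(0,T)$. If $y(\cdot,T)=0$ in $(0,\varepsilon)$ almost surely, then $y=0$ in $(0,x_1)\times[0,T]$ almost surely.
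\end{thm}

\noindent{\bf Remark 3.1.} For $x_1<1$ both hypotheses are necessary. If $c$ is constant or $0$ is even, Theorem \ref{main} with $\omega=(x_1,1)$ shows that every initial state is compatible with $y(\cdot,T)=0$.
\vspace{2mm}

We begin with a reduction. Choose $0<r_1<R<r(\varepsilon)$ and a cut-off $\chi$ of Gevrey class $2$, equal to $1$ on $[0,r_1]$ and to $0$ on $[R,r_*)$. Replace $y$ by $\chi y$ and $c$ by $\chi c$. Then (\ref{abs}) holds with new terms $g,G$ that vanish for $r<r_1$, and $y(T)=0$. Extend $y,g,G$ by zero to $t>T$ and normalize so that $\E\int(\|g\|^2+\|G\|^2)\dd t\le1$. These conventions remain in force in the Appendix, and here until the last paragraph of the proof.

Let $\Pi_\Lambda=\one_{(\Lambda,\infty)}(A)$. The first lemma says that, for smooth $f$, the high frequencies of $cf$ are to leading order a multiple of one fixed vector. It is proved in the Appendix.

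\begin{lem}\label{sing}
Under the hypotheses of Theorem \ref{bu} there exist $\kappa>0$, $\eta\in(0,1]$, an integer $n_1$, a vector $\varphi\in H$ and a polynomial $p\ne0$ with the following properties. The functional $\ell(f)=(p(\M)f)(0)$ is bounded and nonzero on $D(A^{n_1})$, and for $\Lambda\ge\frac12$,
\begin{align}
&C^{-1}\Lambda^{-\kappa}\le\|\Pi_\Lambda\varphi\|\le C\Lambda^{-\kappa},\label{s1}\\
&\|\Pi_\Lambda(cf-\ell(f)\varphi)\|\le C\Lambda^{-\kappa-\eta}\|A^{n_1}f\|.\label{s2}
\end{align}
\end{lem}

Define $\ell_\tau\in H$ by $\la f,\ell_\tau\ra=\ell(S(\tau)f)$. Then $\ell_{\tau+s}=S(s)\ell_\tau$. Since $S(s)$ is injective and $\ell\ne0$, we have $\ell_1\ne0$. For $\tau,\tau'\in(0,1]$,
\begin{align}\label{ell}
\|\ell_\tau\|\le C\tau^{-n_1},\qquad \la\ell_\tau,\ell_{\tau'}\ra=\|\ell_{(\tau+\tau')/2}\|^2\ge\|\ell_1\|^2>0 .
\end{align}

For $0<\delta<\tau<1$ let $N=\lceil1/\tau\rceil$, and let $P_N$ be the Legendre polynomial of degree $N$. Put
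$$q(s)=\delta^{-1}P_N(1-2s/\delta)\,\one_{(0,\delta)}(s).$$
Then $|q|\le\delta^{-1}$, and $q$ is orthogonal to all polynomials of degree less than $N$. Define
\begin{align}\label{K}
K=\frac1\delta\int_0^\delta\!\!\int_0^\delta q(s)\,S(\tau+2\delta-u-s)\,c\,S(s)\,c\,S(\tau+u)\,\dd s\,\dd u .
\end{align}

\begin{lem}\label{rank}
There are $P\ge5$, $k_0>0$ and $\tau_0>0$ such that, for $\tau\le\tau_0$ and $\delta\le\tau^P$,
\begin{align}
&K=\Theta\,(\ell_\tau\otimes\ell_\tau+E)\quad\text{with}\quad\Theta\ge\delta^{2\kappa+1},\quad\|E\|\le\delta^{\eta/2}\tau^{2n_1+2},\label{K1}\\
&\|K\one_{(r_1/2,r_*)}\|\le e^{-4k_0/\tau}.\label{K2}
\end{align}
\end{lem}

\noindent{\bf Proof.} {\em Step 1. The size of the main term.} Let $\hat q(\lambda)=\int q(s)e^{-s\lambda}\dd s$ and $\Theta=\la\hat q(A)\varphi,\varphi\ra$. With $z=\delta\lambda$, Rodrigues' formula gives
$$\hat q(\lambda)=\frac{z^N}{N!}\int_0^1s^N(1-s)^Ne^{-zs}\dd s>0 .$$
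Since $(1-s)_+^N\ge1-Ns$ for $s\ge0$, we have $\hat q(\lambda)\ge z^{-1}-N(N+1)z^{-2}$. This is at least $1/(2z)$ when $z\ge4N^2$. Take $\Lambda=4N^2/\delta$ and a large fixed $L$. By (\ref{s1}),
\begin{align}\label{Th}
\Theta\ge\frac{\|\Pi_\Lambda\varphi\|^2-\|\Pi_{L\Lambda}\varphi\|^2}{2\delta L\Lambda}\ge C^{-1}N^{-2-4\kappa}\delta^{2\kappa}.
\end{align}

{\em Step 2. The error.} Fix an integer $n>2\kappa+2$ and assume $N\ge2n$. For $0\le i<n$ put
$$q_i(\lambda)=\frac1{i!}\int_0^\delta q(s)(s-\delta)^ie^{-s\lambda}\dd s .$$
By orthogonality, $|q_i(\lambda)|\le\delta^i\min\{1,(\delta\lambda)^n\}$. Suppose that $\|\Pi_\Lambda f_j\|\le\Lambda^{-\kappa_j}$ for $\Lambda\ge\frac12$ and $j=1,2$, with $0<\kappa_1+\kappa_2<n$. A dyadic decomposition of the spectrum then gives
\begin{align}\label{dy}
|\la q_i(A)f_1,f_2\ra|\le C\delta^{i+\kappa_1+\kappa_2}.
\end{align}
In particular $\Theta\le C\delta^{2\kappa}$. By Taylor's formula for $S(\delta-s)\tilde f$,
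\begin{align*}
\mathcal I(f,\tilde f)&:=\int_0^\delta q(s)\la S(s)cf,\,cS(\delta-s)\tilde f\ra\dd s\\
&\ =\sum_{i<n}\la q_i(A)cf,\,cA^i\tilde f\ra+O\big(\delta^n\|f\|\|A^n\tilde f\|\big).
\end{align*}
By Lemma \ref{sing} and (\ref{dy}), the terms with $i\ge1$ are of order $\delta^{2\kappa+1}$. In the term $i=0$ we may replace $cf$ and $c\tilde f$ by $\ell(f)\varphi$ and $\ell(\tilde f)\varphi$, with an error of order $\delta^{2\kappa+\eta}$. Hence
$$|\mathcal I(f,\tilde f)-\Theta\,\ell(f)\ell(\tilde f)|\le C\delta^{2\kappa+\eta}\|A^{n_1}f\|\|A^{n_1+n}\tilde f\| .$$
Now
$$\la Kf,\tilde f\ra=\frac1\delta\int_0^\delta\mathcal I\big(S(\tau+u)f,\,S(\tau+\delta-u)\tilde f\big)\dd u,$$
and $\|\ell_{\tau+u}-\ell_\tau\|\le C\delta\tau^{-n_1-1}$ for $0\le u\le\delta$. It follows that
$$\|K-\Theta\,\ell_\tau\otimes\ell_\tau\|\le C\delta^{2\kappa+\eta}\tau^{-2n_1-n}.$$
Together with (\ref{Th}), this proves (\ref{K1}) for large $P$ and small $\tau_0$.

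{\em Step 3. Localization.} Let $\|f\|\le1$, with $f=0$ for $r<r_1/2$, and put $f_1=S(\tau+u)f$. Take $\chi_1$ of Gevrey class $2$, equal to $0$ near $0$ and to $1$ for $r\ge r_1/4$. By Lemma \ref{gauss}, replacing $cf_1$ by $v=\chi_1cf_1$ in $Kf$ causes an error of at most $Ce^{-1/(C\tau)}$.

The function $U(r,s)=\cosh(s\sqrt A)f_1$ solves the elliptic equation $U_{ss}+\M U=0$, and $\|U(\cdot,s)\|\le e^{1/\tau}$ for $|s|\le1$. The coefficients are analytic in $(0,r_*)$. By the interior analyticity estimates \cite{MN}, $|f_1^{(j)}|\le e^{1/\tau}C^{j+1}j!$ on the support of $\chi_1c$. Thus $v$ has compact support and $|v^{(j)}|\le e^{1/\tau}C^{j+1}j!^2$. Consequently
$$\|A^jv\|\le e^{1/\tau}C^{j+1}(2j)!^2 .$$
Let $F(s)=S(\tau+2\delta-u-s)cS(s)v$. Since $\|A^jS(\tau)\|\le(j/\tau)^j$, the Leibniz rule gives $\|F^{(N)}\|\le e^{1/\tau}(CN^4)^N$ on $[0,\delta]$. Subtracting the Taylor polynomial of degree $N-1$, we get
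$$\Big\|\int_0^\delta q(s)F(s)\dd s\Big\|\le e^{1/\tau}(C\delta N^4)^N\le e^{-1/\tau}$$
for $\delta\le\tau^5$ and small $\tau$. This proves (\ref{K2}). \hfill$\Box$

\vspace{2mm}
\noindent{\bf Proof of Theorem \ref{bu}.} We may assume $k_0\le r_1^2/200$. Throughout, $\tau$ is small enough. Let $\Gamma=2\kappa+3$ and
$$\mathcal C_\tau=\big\{\phi\in H:\ \|\phi-\ell_\tau\|\le\tau^{n_1+1},\ \ \|\one_{(r_1/2,r_*)}\phi\|\le e^{-2k_0/\tau}\big\}.$$

{\em Step 1. One step backward in time.} Suppose that
$$\tau/2\le\tau'\le\tau,\qquad e^{-k_0/(4\Gamma\tau)}\le\delta\le\tau^P,\qquad h=2\tau+2\delta .$$
We claim that for every $\tilde\phi\in\mathcal C_{\tau'}$ there is $\phi\in\mathcal C_\tau$ such that $\|\phi-\ell_\tau\|\le\delta^{\eta/2}$ and
\begin{align}\label{step}
\|\la y(t),\phi\ra\|_\Omega\le\delta^{-\Gamma}\Big(\|\la y(t+h),\tilde\phi\ra\|_\Omega+e^{-k_0/\tau}\Big),\qquad t\ge0 .
\end{align}

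By (\ref{ell}), $\|\tilde\phi\|\le C\tau^{-n_1}$ and $\varpi:=\la\ell_\tau,\tilde\phi\ra\ge\frac12\|\ell_1\|^2$. Set
$$\phi=\frac{K^*\tilde\phi}{\Theta\varpi}=\ell_\tau+\frac{E^*\tilde\phi}\varpi .$$
Then (\ref{K1}) gives $\|\phi-\ell_\tau\|\le\delta^{\eta/2}\tau^{n_1+1}$, and (\ref{K2}) gives
$$\|\one_{(r_1/2,r_*)}\phi\|\le C\delta^{-2\kappa-1}\tau^{-n_1}e^{-4k_0/\tau}\le e^{-2k_0/\tau}.$$
So $\phi\in\mathcal C_\tau$. This used only the first condition in the definition of $\mathcal C_{\tau'}$. Taking $\tilde\phi=\ell_\tau$ therefore shows that $\mathcal C_\tau$ is not empty.

To prove (\ref{step}), write $y=Y+\tilde y$ on $[t,t+h]$, where $\dd Y=-AY\dd t+cY\dd B$ and $Y(t)=y(t)$. As $h\le3\tau$, Lemma \ref{gauss} yields
\begin{align}\label{ctrl}
\|\la\tilde y(t+h),\tilde\phi\ra\|_\Omega\le C\tau^{-n_1}e^{-4k_0/\tau}+Ce^{-2k_0/\tau}\le e^{-k_0/\tau}.
\end{align}
Consider
$$\xi=\frac1\delta\int_t^{t+h}\!\!\int_t^{t_2}\one_{(t+\tau,\,t+\tau+\delta)}(t_1)\,q(t_2-t_1)\,\dd B(t_1)\,\dd B(t_2).$$
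It is independent of $\mathcal F_t$, and $\|\xi\|_\Omega\le\delta^{-1}$. We have
$$Y(t')=S(t'-t)y(t)+\int_t^{t'}S(t'-s)cY(s)\dd B(s).$$
Applying the It\^o isometry twice gives $\E[\xi Y(t+h)\,|\,\mathcal F_t]=Ky(t)$. By the conditional Cauchy--Schwarz inequality,
$$\Theta\varpi\,\|\la y(t),\phi\ra\|_\Omega\le\delta^{-1}\|\la Y(t+h),\tilde\phi\ra\|_\Omega .$$
This, (\ref{K1}) and (\ref{ctrl}) prove (\ref{step}).

{\em Step 2. Iteration.} Let $L=4P\Gamma/k_0$, and define
$$F_1=1/\tau,\qquad F_{j+1}=F_j+L\log F_j,\qquad\tau_j=1/F_j,\qquad\delta_j=\tau_j^P .$$
Then $F_j+1\le F_{j+1}\le2F_j$. The steps have infinite total length:
$$\sum_j\tau_j=\sum_j\frac{F_{j+1}-F_j}{LF_j\log F_j}\ge\frac1L\int_{F_1}^\infty\frac{\dd F}{F\log F}=\infty .$$
On the other hand, the accumulated loss is
$$\prod_{i\le j}\delta_i^{-\Gamma}=\exp\Big(\frac{P\Gamma}L(F_{j+1}-F_1)\Big)\le e^{k_0F_j/2}.$$
Choose $n$ with $\tau_1+\dots+\tau_n\ge T$, and any $\phi_{n+1}\in\mathcal C_{\tau_{n+1}}$. Step 1 produces $\phi_j\in\mathcal C_{\tau_j}$ for $j=n,\dots,1$. Since $y$ vanishes after time $T$, iterating (\ref{step}) gives
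$$\sup_{t\ge0}\|\la y(t),\phi_1\ra\|_\Omega\le\sum_{j=1}^ne^{-k_0F_j/2}\le Ce^{-k_0/(2\tau)}.$$
Apply Step 1 once more, with $\tau'=\tau$, $\tilde\phi=\phi_1$ and $\delta=e^{-k_0/(4\Gamma\tau)}$. The resulting $\phi$ is exponentially close to $\ell_\tau$, and $\|\la y(t),\phi\ra\|_\Omega\le Ce^{-k_0/(4\tau)}$. Hence there is $k_1>0$ such that, for all small $\tau$,
\begin{align}\label{small}
\sup_{t\ge0}\|\ell(S(\tau)y(t))\|_\Omega\le Ce^{-k_1/\tau}.
\end{align}

{\em Step 3. An ordinary differential equation near $0$.} Fix $t$ and put $\Phi(\tau)=\ell(S(\tau)y(t))$. This $L^2(\Omega)$-valued function is holomorphic for ${\rm Re}\,\tau>0$, with norm at most $C({\rm Re}\,\tau)^{-n_1}$. Apply the two-constants theorem in the upper and lower halves of the disc $|z-\tau|<\tau/2$, using (\ref{small}) on the diameter. With Cauchy's inequalities on $|z-\tau|=\tau/4$, we find $k_2>0$, independent of $t$, such that
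$$\|\Phi^{(j)}(\tau)\|_\Omega\le Cj!\,(4/\tau)^je^{-k_2/\tau}.$$
By (\ref{flat}) and (\ref{vj}),
$$\big\|\big(p(\M)S(\tau)y(t)\big)(r)\big\|_\Omega=\Big\|\sum_j\Phi^{(j)}(\tau)v_j(r)\Big\|_\Omega\le Ce^{(Cr^2-k_2)/\tau}.$$
Choose $r_2<r_1$ with $Cr_2^2<k_2$ and let $\tau\to0$. We obtain
\begin{align}\label{ode}
\la y(t),p(\M)\psi\ra=0\quad\text{a.s.},\qquad t\ge0,\quad\psi\in C_c^\infty(0,r_2).
\end{align}

{\em Step 4. Conclusion.} Suppose that $\psi\in C_c^\infty(0,r_2)$ and the process $\la y,\psi\ra$ vanishes identically. Then so does its martingale part, and hence so does $\la y,c\psi\ra$. We apply this repeatedly to (\ref{ode}), for a countable dense set of test functions. Almost surely, for all $t$ and $j$, the function $c^jy(t)$ solves $p(\M)v=0$ in $(0,r_2)$.

The solution space has finite dimension. So some nonzero polynomial in $c$ annihilates $y(t)$ on $(0,r_2)$. As $c$ is analytic and nonconstant there, $y(t)=0$ on $(0,r_2)$.

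We now return to the original $y$ and $c$. By It\^o's formula, almost every path of $v=e^{-cB(t)}y$ solves
$$v_t=e^{-cB(t)}\mathcal L\big(e^{cB(t)}v\big)-\tfrac12c^2v\quad\text{in }(0,x_1)\times(0,T).$$
This equation has a smooth positive leading coefficient and locally bounded lower order coefficients. A solution of such an equation that vanishes in an open set vanishes in the horizontal component of that set \cite{SS}. Since $v=0$ for small $x$, it vanishes in $(0,x_1)\times(0,T)$. Continuity in time finishes the proof. \hfill$\Box$

\section{Null controllability}

We can now solve the first problem of the Introduction.

\begin{thm}\label{main}
Assume (H). Let $T>0$ and $\omega=(x_1,x_2)$ with $0\le x_1<x_2\le1$. Equation (\ref{eq}) is null controllable with one control in $\omega$ if and only if $c$ is constant or every endpoint of $I$ outside $\overline\omega$ is even.
\end{thm}

\begin{thm}\label{random}
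Suppose that every endpoint of $I$ outside $\overline\omega$ has its exponent in $\mathcal A$. Let $a,b,c$ be adapted coefficients such that, for a constant $M$ and all $j\ge0$,
$$|\partial_x^ja|+|\partial_x^jb|+|\partial_x^jc|\le M^{j+1}j!,\qquad|a|\le M\sqrt\sigma\qquad\text{in }\Omega\times Q_T .$$
Then (\ref{eq}) is null controllable with one control in $\omega$, in every time $T>0$.
\end{thm}

For the operator $(x^\alpha y_x)_x$ the criterion has the following explicit consequences.

\begin{cor}\label{cor}
Assume (H), with $\beta=0$ and $c$ nonconstant. Let $\omega=(x_1,1)$, $0<x_1<1$.
\begin{enumerate}
\item[(i)] If $\alpha\in\mathcal A$, one control suffices. If $\alpha\notin\mathcal A$ and $c'(0)\ne0$, it does not.
\item[(ii)] One control does not suffice if $\alpha$ is irrational, or if $0<\alpha<1$ and $a(0)\ne0$.
\item[(iii)] Let $a=0$ and $2-\alpha=n/k$ in lowest terms. One control suffices if and only if $b$ and $c$ are power series in $x^n$ near $0$.
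\end{enumerate}
\end{cor}

\noindent{\bf Proof of Theorem \ref{main}.} Suppose that $c$ is nonconstant, $x_1>0$ and $0$ is not even. By Theorem \ref{bu}, every state that can be driven to zero vanishes on $(0,x_1)$. The endpoint $1$ is treated by the reflection $x\mapsto1-x$. This proves necessity.

For sufficiency we may assume $T\le1$. Take $x_3\in\omega$ and a smooth $\chi$ that equals $1$ on a neighbourhood of $[0,x_1]$ and $0$ on $[x_3,1]$. By linearity and reflection it is enough to drive $\chi y_0$ to zero. Multiplication by $\chi$ commutes with the noise, and $[\mathcal L,\chi]$ is a first order operator with compact support in $\omega$. So this commutator can always be included in the control. Let $\vartheta(t)$ be of Gevrey class $\frac32$, equal to $1$ for $t\le T/3$ and to $0$ for $t\ge2T/3$.

{\em Case 1: $x_1=0$.} Let $Y$ be the uncontrolled solution starting from $y_0$. Then $y=\vartheta\chi Y$ solves (\ref{eq}) with $G=0$ and a control $g$ that vanishes outside $\omega$. It goes from $\chi y_0$ to $0$.

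{\em Case 2: $c$ is constant.} In the variables of Section 2, let $f(t)=(S(t)y_0)(0)$, which is analytic for $t>0$. Put
$$u(r,t)=\sum_{j\ge0}(\vartheta f)^{(j)}(t)\,v_j(r).$$
By (\ref{flat}), $u=S(t)y_0$ for $t\le T/3$. Also $u=0$ for $t\ge2T/3$. On $[T/4,T]$ we have $|(\vartheta f)^{(j)}|\le C^{j+1}j!^{3/2}$. So by (\ref{vj}) the series and its time derivatives converge uniformly for $r\le r(x_3)$. Termwise we get $u=\vartheta f+Ju_t$, hence $u_t=\M u$ with the boundary condition at $0$. The process $y=e^{cB(t)-c^2t/2}\chi u$ has the required properties.

{\em Case 3: $x_1>0$ and $0$ is even.} Put
$$\zeta=r^2/4,\qquad\Psi=r^{\nu+1/2}(m\sqrt\sigma)^{-1/2},\qquad\zeta_1=\zeta(x_1),\quad\zeta_3=\zeta(x_3).$$
By (\ref{liou}),
\begin{align}\label{bes}
\Psi^{-1}\mathcal L(\Psi u)=\M_\nu u+\tilde b\,u,\qquad\tilde b=(\nu^2-\tfrac14)r^{-2}-V .
\end{align}
By evenness and (\ref{series}), $\tilde b$ and $c$ are analytic in $\zeta\in[0,\zeta_3]$. On functions supported in $[0,\zeta_3]$, the map $u\mapsto\Psi u$ is a constant multiple of an isometry between the $L^2$ spaces. It also matches the form domains, because both are completions of test functions and $\tilde b$ is bounded.

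Cut the coefficients off smoothly beyond $\zeta_3$, and consider on the half-line
\begin{align}\label{aux}
\dd u=\big(\M_\nu u+\tilde a\,\zeta\partial u+\tilde b\,u+\one_{(\zeta_1,\infty)}\tilde g\big)\dd t+cu\,\dd B(t),\qquad u(0)=\one_{(0,\zeta_3)}\,y_0/\Psi .
\end{align}
Here $\tilde a=0$; the term is kept for the next proof. The adjoint of (\ref{aux}) is (\ref{back}) with
$$p_1=\tilde a,\qquad p_2=(\nu+1)\tilde a+\zeta\partial\tilde a-\tilde b,\qquad p_3=-c,$$
and It\^o's formula gives
$$\E\la u(T),z(T)\ra-\la u(0),z(0)\ra=\E\int_0^T\la\tilde g,\one_{(\zeta_1,\infty)}z\ra\dd t .$$
By Theorem \ref{obs}, the functional $\one_{(\zeta_1,\infty)}z\mapsto-\la u(0),z(0)\ra$ is well defined and bounded on a subspace of $L^2_{\mathcal F}(0,T;X^0)$. Let $\tilde g$ represent it. Then $u(T)=0$, and $y=\chi\Psi u$ has the required properties. \hfill$\Box$

\vspace{2mm}
\noindent{\bf Proof of Theorem \ref{random}.} The reduction to $\chi y_0$ and Case 1 are unchanged. So let $x_1>0$ and $\alpha\in\mathcal A$. Define $\Psi$ and $V$ for the operator $(\sigma u_x)_x$ alone. By Remark 1.1, $x$ and the function $\tilde b$ in (\ref{bes}) are analytic in $\zeta\in[0,\zeta_3]$. The convection term becomes
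$$\Psi^{-1}a\,(\Psi u)_x=\frac ax\,\frac{x\zeta_x}\zeta\,\zeta\partial u+\frac ax\,\frac{x\Psi_x}\Psi\,u .$$
The functions $x\zeta_x/\zeta$ and $x\Psi_x/\Psi$ are analytic in $x\in[0,x_3]$. Since $a(0,t)=0$, so is $a/x$, uniformly in time and in the sample point. We therefore arrive at (\ref{aux}) with coefficients that are uniformly analytic on $[0,\zeta_3]$, and the argument of Case 3 applies. \hfill$\Box$

\vspace{2mm}
\noindent{\bf Proof of Corollary \ref{cor}.} For $\beta=0$ we have $r^2=4x^{2-\alpha}/(2-\alpha)^2$ and
$$V-\frac{\nu^2-\frac14}{r^2}=\frac{a'}2+\frac{a^2}{4x^\alpha}-b .$$
So $0$ is even exactly when $c$ and this function are power series in $x^{2-\alpha}$. The monomial $x^j$, $j\ge1$, is an integer power of $x^{2-\alpha}$ exactly when $j/(2-\alpha)$ is an integer. The term $a^2/(4x^\alpha)$ is unbounded if $\alpha>0$ and $a(0)\ne0$. All statements now follow from Theorem \ref{main} and Remark 1.1. \hfill$\Box$

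\section{Uniqueness for the inverse problem}

In \cite{WCW} the time factor of a source in the diffusion is recovered, with Lipschitz stability, from $y|_{\omega\times(0,T)}$ and the whole terminal state. Theorem \ref{bu} lets us treat a source in the drift from a local terminal value alone. We prove uniqueness only.

\begin{thm}\label{inv}
Assume (H), that $c$ is not constant, and that $0$ is not even. Let $\rho\in L^2(I)$ be nonzero and vanish on $(0,\varepsilon)$. For $i=1,2$ let $y^{(i)}$ solve (\ref{eq}) with the same $y_0$, with $G=0$, and with $g=h^{(i)}(t)\rho(x)$, where $h^{(i)}\in L^2_{\mathcal F}(0,T;\mathbb R)$. If $y^{(1)}(\cdot,T)=y^{(2)}(\cdot,T)$ in $(0,\varepsilon)$ almost surely, then $h^{(1)}=h^{(2)}$.
\end{thm}

\noindent{\bf Remark 5.1.} For the deterministic heat equation the conclusion is false. By M\"untz's theorem, some nonzero $h\in L^2(0,T)$ is orthogonal to all the functions $e^{-j^2\pi^2(T-t)}$, and it does not change $y(\cdot,T)$.
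\vspace{2mm}

\noindent{\bf Proof.} Put $y=y^{(1)}-y^{(2)}$ and $h=h^{(1)}-h^{(2)}$. By Theorem \ref{bu}, $y=0$ in $(0,\varepsilon)\times[0,T]$. By unique continuation \cite{SS}, there is $\psi\in C_c^\infty(0,\varepsilon)$ such that $f(t)=\la S(t)\rho,\psi\ra$ is not identically zero. Being analytic for $t>0$, $f$ vanishes on no interval.

Let $\mathsf P_n$ be the projection onto the $n$th Wiener chaos, with $\mathsf P_{-1}=0$. Suppose that $\mathsf P_{n-1}y=0$, which is true for $n=0$. The It\^o integral raises the order of the chaos by one, so the mild formulation gives
$$\mathsf P_ny(t)=\int_0^tS(t-s)\rho\,\mathsf P_nh(s)\,\dd s .$$
Thus $\int_0^tf(t-s)\mathsf P_nh(s)\dd s=0$ for $t\le T$, almost surely. By Titchmarsh's theorem \cite{Ti}, the infima of the supports of the two factors add up to at least $T$. Hence $\mathsf P_nh=0$, and then $\mathsf P_ny=0$. By induction, $h=0$. \hfill$\Box$

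\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Proof of Lemma \ref{sing}.} We keep the cut-off $\chi$ of Section 3.2. Call a real exponent \emph{singular} if it does not belong to $2\mathbb N_0$. Each $v_i$ has leading term a positive multiple of $r^{2i}$. So every element of $\mathcal E$ has a unique asymptotic expansion in the functions $v_i$ and the powers $r^\gamma$ with singular $\gamma$. We call it the \emph{reduced expansion}.

{\em Step 1. A singular power occurs in the reduced expansion of some $cv_j$.}

Suppose not. Since $c$ is analytic in $x$ near $0$ and nonconstant, $c-c(0)$ has a nonzero leading term. By the case $j=0$, its exponent is $2k$ for some integer $k\ge1$. Normalize $c-c(0)$ and $v_j$ to
$$\tilde c=r^{2k}(1+o(1)),\qquad\tilde v_j=r^{2j}(1+o(1)).$$
Put $\mathsf g=r\mu'/\mu\in\mathcal E$, so that $\mathsf g(0)=d-1$. By (\ref{mu}), $r^2V=\frac12r\mathsf g'+\frac14\mathsf g^2-\frac12\mathsf g$.

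If the power expansions of $r^{-2k}\tilde c$ and $\mathsf g$ had no singular exponent, the same would hold for $c$ and $r^2V$. These last two expansions converge absolutely by Remark 1.1, so $0$ would be even. Hence there is a least singular exponent $\epsilon>0$ occurring in $r^{-2k}\tilde c$ or in $\mathsf g$. Let $c_\epsilon$ and $\mathsf g_\epsilon$ be the corresponding coefficients, which are not both zero.

For $j\ge1$ we have
$$\tilde v_j''+r^{-1}\mathsf g\,\tilde v_j'=2j(2j+d-2)\,\tilde v_{j-1}.$$
Comparing the lowest singular terms shows, by induction on $j$, that $r^{-2j}\tilde v_j$ has no singular exponent below $\epsilon$. Let $b_j$ be its coefficient of $r^\epsilon$. Then $b_0=0$ and
$$(2j+\epsilon)(2j+d-2+\epsilon)\,b_j+2j\,\mathsf g_\epsilon=2j(2j+d-2)\,b_{j-1}.$$
By induction,
\begin{align}\label{bj}
b_j=-\mathsf g_\epsilon\theta_j\quad\text{with}\quad0<\theta_j\le1/\epsilon,\qquad j\ge1 .
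\end{align}
By our supposition, $\tilde c\,\tilde v_j-\tilde v_{j+k}$ is asymptotic to a series in the $\tilde v_i$ with $i>j+k$. None of these contains $r^{2j+2k+\epsilon}$. Therefore $c_\epsilon+b_j=b_{j+k}$, and so $b_{ik}=ic_\epsilon$ for all $i$. By (\ref{bj}) the sequence $b_j$ is bounded, which forces $c_\epsilon=0$. Then $b_k=0$, and (\ref{bj}) gives $\mathsf g_\epsilon=0$. This is a contradiction.

{\em Step 2. An upper bound for high frequencies.}

Let $s\ge0$ and $4n>2s+d$. Suppose that $f\in C^{2n}(0,r_*)$ vanishes for $r\ge R$ and satisfies $|f^{(i)}|\le r^{s-i}$ for $i\le2n$. Then
\begin{align}\label{tail}
\|\Pi_\Lambda f\|\le C\Lambda^{-(2s+d)/4},\qquad\Lambda\ge\tfrac12 .
\end{align}
Indeed, for large $\Lambda$ put $l=\Lambda^{-1/2}$ and $f_l=\chi(r/l)f$, with $\chi$ extended by zero. Then $\|f_l\|\le Cl^{s+d/2}$ and $\|A^n(f-f_l)\|\le Cl^{s+d/2-2n}$. These two bounds give (\ref{tail}).

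{\em Step 3. Proof of (\ref{s2}).}

Let $\gamma$ be the least singular exponent in the reduced expansions of all the $cv_j$. It exists by Step 1 and because $cv_j=O(r^{2j})$. Let $\pi_j$ be the coefficient of $r^\gamma$ for $cv_j$, which is zero if $2j>\gamma$. Define
$$p(\lambda)=\sum_j\pi_j\lambda^j,\qquad\varphi=\chi r^\gamma,\qquad\kappa=\frac{2\gamma+d}4 .$$
Fix an integer $n>\kappa+2$ and put $n_1=n+n_0$. The functional $\ell$ is bounded on $D(A^{n_1})$ by Lemma \ref{taylor}. It is nonzero because $\ell(\chi v_j)=\pi_j$. The upper bound in (\ref{s1}) is a case of (\ref{tail}).

By the choice of $\gamma$, there is $\eta\in(0,1]$ such that, for $j<n$,
$$cv_j=\sum_{i<n}c_{ji}\,\chi v_i+\pi_j\varphi+e_j,\qquad|e_j^{(i)}|\le Cr^{\gamma+2\eta-i}\quad(i\le2n),$$
with constants $c_{ji}$. The identity $(Jv)''=v-r^{-1}\mathsf g\,(Jv)'$ and induction on $n$ show that
$$|(J^nv)^{(i)}|\le Cr^{2n-i}\sup_{(0,R)}|v|\qquad(i\le2n,\ r\le R)$$
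for bounded continuous $v$. Now multiply (\ref{tay}) by $c$. We find that $cf-\ell(f)\varphi$ is a linear combination of the vectors $\chi v_i\in D(A^n)$, plus a function to which (\ref{tail}) applies with $s=\gamma+2\eta$. All coefficients and bounds are at most $C\|A^{n_1}f\|$. This proves (\ref{s2}).

{\em Step 4. The lower bound in (\ref{s1}).}

For small $l$, let ${\rm dist}_l$ be the distance to ${\rm span}\{v_0,\dots,v_{n-1}\}$ in $H_l=L^2((0,l),\mu\,\dd r)$. As $l\to0$, $l^{-2j}v_j(ls)$ tends to a positive multiple of $s^{2j}$, uniformly for $s\in(0,1)$. Since $s^\gamma$ is not a combination of these powers,
\begin{align}\label{dist}
{\rm dist}_l(\varphi)\ge C^{-1}l^{\gamma+d/2}=C^{-1}l^{2\kappa}.
\end{align}

For bounded $v$ put $J_lv=Jv-(Jv)(l)$. On $(0,l)$ we have $|(Jv)'|\le Cr^{1-d/2}\|v\|_{H_l}$. As $d\ge2$, this gives $|J_lv|\le Clr^{1-d/2}\|v\|_{H_l}$, and hence $\|J_lv\|_{H_l}\le Cl^2\|v\|_{H_l}$. Moreover $J_l^nv-J^nv$ is a combination of $v_0,\dots,v_{n-1}$. By (\ref{tay}),
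$${\rm dist}_l(f)\le Cl^{2n}\|A^nf\|,\qquad f\in D(A^{n_1}).$$
Take $f=\varphi-\Pi_\Lambda\varphi$. The upper bound in (\ref{s1}) gives $\|A^nf\|\le C\Lambda^{n-\kappa}$. With (\ref{dist}) we obtain
$$\|\Pi_\Lambda\varphi\|\ge C^{-1}l^{2\kappa}-Cl^{2n}\Lambda^{n-\kappa}.$$
Since $n>\kappa$, taking $l^2$ to be a small fixed multiple of $1/\Lambda$ proves the lower bound. \hfill$\Box$

\end{document}
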